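\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\rmd{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\fq}{\mathfrak{q}}

\title{The exact harmonic Langevin integrator for renormalized fields:\\
convergence of order $3/2$ without a CFL condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the kinetic Langevin sampler that alternates the exact harmonic Langevin integrator with kicks by the remaining force, when the target is the $P(\Phi)_2$ measure on the torus. Here the quadratic part of the potential is unbounded, and the perturbation is non-convex and has to be renormalized. We prove that the unmodified symmetric splitting converges pathwise in $L^2$ with every order below $3/2$, uniformly in the spatial resolution and without excluding resonant step sizes. The exponent $3/2$ is optimal for every polynomial $P$. In one space dimension we obtain every order below $2$. After a small change of the noise, the error bound persists for times of order almost $h^{-3}$, where $h$ is the step size. As a consequence, the sampler reaches accuracy $\varepsilon$ in $\varepsilon^{-2/3-o(1)}$ steps, however many Fourier modes are kept. All results extend to the continuum limit.
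\end{abstract}

\section{Introduction}

This paper is about a time discretization of the kinetic Langevin dynamics
\begin{align}\label{eq:LD}
\begin{cases}
\rmd X_t=V_t\,\rmd t,\\
\rmd V_t=(-KX_t-\nabla G(X_t)-\gamma V_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t,
\end{cases}
\end{align}
with friction $\gamma>0$, a standard Brownian motion $B$ and a positive definite matrix $K$. The dynamics leaves invariant the Gibbs measure
\begin{align*}
\mu(\rmd x\,\rmd v)\propto\exp\big(-U(x)-|v|^2/2\big)\,\rmd x\,\rmd v,\qquad U(x)=\tfrac12\langle x,Kx\rangle+G(x).
\end{align*}
Schuh \cite{Sc26} proposed to sample the position marginal $\mu^x$ by solving \eqref{eq:LD} exactly for $G=0$ and applying $\nabla G$ as a kick once per step. For the symmetric version, the $\mathcal{PGP}$-sampler, she proved contraction and error bounds when $G$ is convex, $\nabla G$ has Lipschitz constant at most $\gamma^2/2$, and the step size $h$ is below both $1/(4\gamma)$ and $\gamma/(4\|K\|)$.

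One integrates the harmonic part exactly in the hope that $K$ then no longer restricts the step size. We show that this hope is justified even for a perturbation that is not defined without renormalization. We take $K=1-\Delta$ on the two-dimensional torus, restricted to frequencies $|k|\le N$, and we let $G$ be the integral of a Wick ordered polynomial $P$. As $N\to\infty$, the measure $\mu^x$ tends to the $P(\Phi)_2$ measure of Euclidean field theory \cite{Si74}, and \eqref{eq:LD} turns into the singular stochastic wave equation
\begin{align}\label{eq:SPDE}
\partial_t^2X+\gamma\,\partial_tX+(1-\Delta)X+{:}P'(X){:}=\sqrt{2\gamma}\,\dot B
\end{align}
driven by space-time white noise. In this limit neither the position nor the force is a function.

\paragraph{Overview of the literature}
Equation \eqref{eq:SPDE} is the canonical stochastic quantization equation of \cite{RSS85}. Its local and global solution theory is due to Gubinelli, Koch, Oh and Tolomeo \cite{GKO18,GKOT22}, and its ergodicity to Tolomeo \cite{To23}. Barashkov, Di Ges\`u and Laarne \cite{BDL26} recently proved exponential convergence to equilibrium for the quartic model. These works concern the dynamics in continuous time.

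Without noise and friction, the $\mathcal{PGP}$-splitting is the impulse method. It suffers from resonances when $h$ times a frequency of the harmonic part is close to a multiple of $\pi$, and the usual remedy is to filter the force \cite{GSS98}. Gauckler \cite{Ga15} showed that no filter is needed for one-dimensional wave equations if the solution has finite energy. Solutions of \eqref{eq:SPDE} miss this regularity by a full derivative. For stiff Langevin systems, Tao, Owhadi and Marsden \cite{TOM10} obtained order $1/2$ uniformly in the stiffness. For the wave equation with space-time white noise in one dimension and a Lipschitz nonlinearity, trigonometric integrators are known to reach every order below $1/2$ \cite{ACLW16}, and every order below $1$ if the stochastic convolution is simulated exactly \cite{WGT14}. The approximation of invariant measures of damped wave equations with Lipschitz nonlinearity is studied in \cite{LBG23}.

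In sampling, independence of the mesh is usually obtained by preconditioning, which changes the dynamics \cite{BPSS11,BE21}. Without preconditioning, Korol, Rosa-Ra\'ices, Bou-Rabee and Miller \cite{KRBM20} constructed such schemes for path integrals by modifying the harmonic flow or the force, with proofs for harmonic potentials. We know of no earlier convergence theorem for a time integrator of \eqref{eq:SPDE} whose step size is independent of the spatial resolution.

\paragraph{Main contribution}
We treat the space dimensions $d=1,2$ together and set
\begin{align*}
\alpha=\frac{5-d}{2}.
\end{align*}
All bounds hold for every friction $\gamma>0$ and every $\eta>0$, with constants independent of $N$.
\begin{itemize}
\item Firstly, the $\mathcal{PGP}$-sampler follows the exact trajectory on bounded time intervals with $L^2$ error at most $h^{\alpha-\eta}$ (Theorem~\ref{thm:path}). No filter is used and no relation between $h$ and $N$ is required. For $d=2$ the error is at least of order $h^{3/2}$, for every $P$ (Theorem~\ref{thm:sharp}).
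\item Secondly, the error does not have to grow in time. The sampler can be coupled to the exact dynamics so that the same bound holds on all of $[0,T]$, outside an event of probability $\mathcal O(\sqrt T h^{\alpha-\eta})$ (Theorem~\ref{thm:long}).
\item Thirdly, the sampler started from the Gaussian free field reaches accuracy $\varepsilon$ after $\mathcal O(\varepsilon^{-1/\alpha-\eta})$ gradient evaluations (Theorem~\ref{thm:complex}). The sampler and all these bounds have a limit as $N\to\infty$ (Corollary~\ref{cor:cont}).
\end{itemize}

The exponent $3/2$ can be understood as follows. The frequencies above $1/h$, which the time grid does not resolve, contribute about $h$ to the $L^2$ norm of the nonlinear part of the solution. Only a fraction $h$ of their interactions is resonant with the grid, and this gains a factor $h^{1/2}$.

The proof has three ingredients. We count the resonant interactions of the free field by averaging over dilations of the wave vectors, in the spirit of randomly dilated quadrature rules \cite{KN17}. We then carry the estimate over to the interacting field by Girsanov's theorem. This device is known from equations with irregular drift \cite{DG20,BDG23}. Here the drift is not in the Cameron--Martin space, so the cost of the change of measure diverges, but slowly enough to be absorbed by the tails of Gaussian polynomials. Finally, we remove the exponential growth of errors by a feedback that is paid for in total variation, as in the method of generalized couplings \cite{Ha02,KS20}. The use of two Sobolev norms in the stability estimate follows \cite{Ga15}.

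\paragraph{Outline of the paper}
Section~\ref{sec:frame} introduces the potential and the scheme. The convergence results are stated in Section~\ref{sec:conv} and the complexity bounds in Section~\ref{sec:compl}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:disc} discusses the limits of the results.

\section{Framework and splitting scheme}\label{sec:frame}

\subsection{Assumptions on the potential}

Let $d\in\{1,2\}$ and let $\T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure. We write $x_k$, $k\in\mathbb Z^d$, for Fourier coefficients, $\jb k=(1+|k|^2)^{1/2}$, and
\begin{align*}
\|x\|_r^2=\sum_k\jb k^{2r}|x_k|^2,\qquad \|x\|_{W^{r,a}}=\|(1-\Delta)^{r/2}x\|_{L^a}.
\end{align*}
Thus $\|\cdot\|_r$ is the norm of $H^r$, and $\|\cdot\|_0$ that of $L^2$. Let $\Pi_N$ be the projection onto the frequencies $|k|\le N$. The position space $E_N$ consists of the real functions in the range of $\Pi_N$, with the $L^2$ inner product. The Wick ordering of a polynomial $q$ at the cutoff $M$ is the function
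\begin{align*}
q_M[x]=\big(e^{-\sigma_M^2\partial^2/2}q\big)(\Pi_Mx),\qquad \sigma_M^2=\sum_{|k|\le M}\jb k^{-2}.
\end{align*}
For instance, $q(u)=u^3$ gives $q_M[x]=(\Pi_Mx)^3-3\sigma_M^2\Pi_Mx$.

\begin{assumption}\label{ass:U}
$P$ is a real polynomial of even degree $m+1\ge2$ with positive leading coefficient. On $E_N$ we have $K=1-\Delta$ and $G(x)=\int_{\T^d}P_N[x]$.
\end{assumption}

This assumption is in force throughout. With $p=P'$ we have $\nabla G(x)=\Pi_Np_N[x]$. Since $G$ is smooth and bounded below for each $N$, equation \eqref{eq:LD} has a global solution and preserves $\mu$. We write $\mu_0$ for the Gibbs measure with $G=0$. Its position marginal $\mu_0^x$ is the truncated Gaussian free field.

Constants $c,C>0$ may change from line to line. They depend on $P$, on $\gamma$ and on parameters that are fixed beforehand in a statement. They never depend on $N\in\mathbb N$ or on the step size $h\in(0,1/2]$.

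\subsection{Splitting scheme}

The step $\mathcal G_h$ is the exact solution of \eqref{eq:LD} with $G=0$ over a time $h$. It acts on each Fourier mode by an explicit Gaussian update, see \cite[Proposition 1]{Sc26}. The step $\mathcal P_h$ is the kick $(x,v)\mapsto(x,v-h\nabla G(x))$. One step of the $\mathcal{PGP}$-sampler is $\mathcal P_{h/2}\mathcal G_h\mathcal P_{h/2}$. It needs one new gradient, and costs $\mathcal O(N^d\log N)$ operations with a zero-padded fast Fourier transform.

Put $t_n=nh$. We write $\bX_{t_n}$ for the position after $n$ steps and, in between, $\bX_t$ for the position during the $\mathcal G$-step. Two consecutive half kicks combine to a full one, so that, in the sense of distributions in time,
\begin{align}\label{eq:PGP}
\ddot\bX+\gamma\dot\bX+K\bX=-\sum_{n\ge0}h_n\nabla G(\bX_{t_n})\,\delta_{t_n}+\sqrt{2\gamma}\,\dot B,\qquad h_0=\frac h2,\quad h_n=h\ \ (n\ge1).
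\end{align}

\section{Convergence results}\label{sec:conv}

In this section $X$ and $\bX$ are driven by the same Brownian motion and have the same initial position and velocity, distributed according to $\mu_0$ or to $\mu$.

\begin{theorem}[Pathwise convergence of the $\mathcal{PGP}$-sampler]\label{thm:path}
For all $T,\eta>0$ there are $c,C>0$ such that, for all $N$ and $h$,
\begin{align*}
\PP\Big(\sup_{t\le T}\|\bX_t-X_t\|_0>h^{\alpha-\eta}\Big)\le C\exp\big(-(\log(1/h))^c\big).
\end{align*}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_conv}.
\end{proof}

\begin{remark}
The bound is summable along $h=2^{-n}$, so the rate holds almost surely along this sequence. For $d=2$ the $L^2$ norms of $X_t$ and $\bX_t$ diverge as $N\to\infty$, and only their difference stays in $L^2$.
\end{remark}

\begin{theorem}[Optimality of the order]\label{thm:sharp}
Let $d=2$. For every $T>0$ there is $c>0$ such that, for all $h\le c$ and $N\ge4/h$,
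\begin{align*}
\PP\Big(\max_{t_n\le T}\|\bX_{t_n}-X_{t_n}\|_0\ge c\,h^{3/2}\Big)\ge c.
\end{align*}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_conv}.
\end{proof}

\section{Complexity analysis}\label{sec:compl}

For a non-convex potential, two trajectories with the same noise may separate exponentially fast. On long time intervals we therefore use a different coupling.

\begin{theorem}[Long-time accuracy of the $\mathcal{PGP}$-sampler]\label{thm:long}
Let $X$ and $\bX$ both have initial law $\mu_0$, or both have initial law $\mu$. For every $\eta>0$ there is $C$ such that, for all $N$, $h$ and $T\ge1$, some coupling of the two processes satisfies
\begin{align*}
\PP\Big(\sup_{t\le T}\|\bX_t-X_t\|_0>h^{\alpha-\eta}\Big)\le C\sqrt T\,h^{\alpha-\eta}.
\end{align*}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_compl}.
\end{proof}

The statement is informative up to times of order almost $h^{-2\alpha}$. Since it concerns whole trajectories, it covers time averages and time correlations as well as single samples. We measure the quality of a sample in the Prokhorov distance of the $L^2$ norm,
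\begin{align*}
\mathcal D(\nu,\nu')=\inf\big\{\varepsilon>0:\ \PP(\|Y-Y'\|_0>\varepsilon)\le\varepsilon\text{ for some coupling $(Y,Y')$ of $\nu$ and $\nu'$}\big\}.
\end{align*}

\begin{theorem}[Complexity of the $\mathcal{PGP}$-sampler]\label{thm:complex}
Let $\nu_n$ be the law of the position after $n$ steps of the sampler started from $\mu_0$. For every $\eta>0$ there are $c,C>0$ such that, for all $N$, $h$ and $n$,
\begin{align*}
\mathcal D(\nu_n,\mu^x)\le C\exp\big(-c\,(nh)^{2/(m+1)}\big)+C\sqrt{1+nh}\;h^{\alpha-\eta}.
\end{align*}
In particular, for every $\varepsilon\in(0,1/2]$ there are a step size $h$ and a number of steps $n\le C\varepsilon^{-1/\alpha-\eta}$, both independent of $N$, such that $\mathcal D(\nu_n,\mu^x)\le\varepsilon$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_compl}.
\end{proof}

\begin{remark}[Comparison with other samplers]
The exponent $1/\alpha$ is $2/3$ for $d=2$ and $1/2$ for $d=1$. Schemes that treat $K$ explicitly, such as OBABO, BAOAB and UBU, are subject to a Courant--Friedrichs--Lewy (CFL) condition $h\le C/N$ already for $G=0$. They therefore need at least of order $N$ steps per unit of time. The step size condition of \cite{Sc26} would require $h\le\gamma/(4+4N^2)$.
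\end{remark}

To remove the cutoff, let $\Psi$ be the stationary solution of \eqref{eq:SPDE} with $P=0$. Let $X^N$ and $\bX^N$ start from $\Pi_N(\Psi_0,\dot\Psi_0)$, which has law $\mu_0$, and let them be driven by the projection of the noise that drives $\Psi$.

\begin{corollary}[Continuum limit]\label{cor:cont}
For fixed $h$ and $T$, the processes $X^N-\Pi_N\Psi$ and $\bX^N-\Pi_N\Psi$ converge in probability in $C([0,T];L^2)$ as $N\to\infty$. Theorems~\ref{thm:path}, \ref{thm:sharp}, \ref{thm:long} and~\ref{thm:complex} hold for the limits of $X^N$ and $\bX^N$, with $\mu^x$ the $P(\Phi)_d$ measure.
\end{corollary}

\begin{proof}
See Section~\ref{sec:proof_compl}.
\end{proof}

The limit of $X^N$ is what is meant by the solution of \eqref{eq:SPDE}, compare \cite[Theorem 1.7]{GKOT22}.

\section{Proofs}\label{sec:proofs}

The upper bounds are trivial when $h$ is bounded away from zero, so we assume that $h$ is small whenever this is convenient.

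\subsection{Preliminaries}

We use four standard facts, see \cite{Si74,Ja97,GKO18} for (a)--(c) and \cite{BCD11,GKO18} for (d).
\begin{enumerate}
\item[(a)] \emph{Hypercontractivity.} Let $Y$ be a polynomial of degree at most $j$ in a Gaussian process, with values in a Hilbert space or in $W^{r,a}$, $2\le a<\infty$. Then $\|Y\|_{L^\ell(\PP)}\le C\ell^{j/2}\|Y\|_{L^2(\PP)}$ for all $\ell\ge2$. Hence $\PP(\|Y\|>u\|Y\|_{L^2(\PP)})\le C\exp(-cu^{2/j})$.
\item[(b)] \emph{Wick powers.} For every polynomial $q$, $\beta\in(0,1]$, $2\le a<\infty$ and $1\le M\le N$,
\begin{align*}
\int\|q_M[x]\|_{W^{-\beta,a}}^2\,\rmd\mu_0\le C,\qquad\int\|q_N[x]-q_M[x]\|_{W^{-\beta,a}}^2\,\rmd\mu_0\le CM^{-\beta}.
\end{align*}
\item[(c)] \emph{Nelson's estimate.} If $q$ has even degree and positive leading coefficient, then
$\int\exp(-\int_{\T^d}q_N[x])\,\rmd\mu_0\le C$.
\item[(d)] \emph{Products.} For $r,r'<1$ with $r+r'>0$, and for $0<\beta<1/2$,
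\begin{align}\label{eq:prod}
\|fg\|_{r+r'-1}\le C\|f\|_r\|g\|_{r'},\qquad\|fg\|_{-\beta}\le C\|f\|_{W^{-\beta,2/\beta}}\|g\|_\beta.
\end{align}
The second bound follows by duality from the fractional Leibniz rule and the embedding $H^\beta\subset L^{2/(1-\beta)}$. The case $d=1$ is contained in the case $d=2$.
\end{enumerate}

By (c) and Jensen's inequality, $\int e^{-G}\rmd\mu_0$ lies between two positive constants and $\rmd\mu/\rmd\mu_0$ is bounded in $L^2(\mu_0)$. By (a) and (b), $\mu_0(G>R)\le C\exp(-cR^{2/(m+1)})$. Indicate the initial law by a subscript. For every event $\mathcal A$ determined by the initial condition and the Brownian motion, and every $R>0$, we obtain
\begin{align}\label{eq:change}
\PP_\mu(\mathcal A)\le C\,\PP_{\mu_0}(\mathcal A)^{1/2},\qquad
\PP_{\mu_0}(\mathcal A)\le Ce^R\,\PP_\mu(\mathcal A)+C\exp(-cR^{2/(m+1)}).
\end{align}
So positive lower bounds, and upper bounds of the form $C\exp(-h^{-c})$ or $C\exp(-(\log(1/h))^c)$, pass from $\PP_\mu$ to $\PP_{\mu_0}$ with new constants. Unless stated otherwise we work under $\PP=\PP_\mu$, for which $X$ is stationary.

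For a random variable $Y\ge0$ and a number $y\ge0$, both allowed to depend on $h$, $N$ and further indices, we write
\begin{align*}
Y\prec y\qquad\text{if, for every $\eta>0$,}\qquad\PP(Y>h^{-\eta}y)\le C_\eta\exp(-h^{-c_\eta})
\end{align*}
uniformly in all of these. This relation is preserved by finite sums and products, and by maxima over a number of variables that is polynomial in $1/h$. If $Y$ is a polynomial on $E_N$ as in (a), and $\pi$ is a probability measure on $[0,\infty)$, then Minkowski's inequality, stationarity and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:stat}
\Big\|\int\|Y(X_t)\|\,\pi(\rmd t)\Big\|_{L^\ell(\PP)}\le C\ell^{j/2}\|Y\|_{L^2(\mu_0)},\quad\text{hence}\quad\int\|Y(X_t)\|\,\pi(\rmd t)\prec\|Y\|_{L^2(\mu_0)}.
\end{align}

The next lemma extends this comparison from polynomials of one configuration to polynomials of the trajectory. We abbreviate $F_t=\nabla G(X_t)$.

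\begin{lemma}[Comparison with the free dynamics]\label{lem:transfer}
Fix $A>0$ and $j\ge1$, and let $M\le\min(N,h^{-A})$. Let $Y$ be a continuous polynomial of degree at most $j$ on $C([0,2];E_M\times E_M)$ with values in a Hilbert space. Then
\begin{align*}
\|Y(\Pi_MX,\Pi_MV)\|\prec\big(\E\|Y(\Pi_M\Psi,\Pi_M\dot\Psi)\|^2\big)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
We have $\|\Pi_MF_t\|_0\le\jb M^\beta\|F_t\|_{-\beta}$ for every $\beta>0$. Since $M\le h^{-A}$, fact (b) and \eqref{eq:stat} give $\int_0^2\|\Pi_MF_t\|_0^2\,\rmd t\prec1$. Fix $\eta>0$, set $\kappa=h^{-\eta/j}$, and let $\tau$ be the first time at which $\int_0^t\|\Pi_MF_s\|_0^2\,\rmd s$ reaches $\kappa$. Then $\PP(\tau\le2)\le C\exp(-h^{-c})$. Define
\begin{align*}
a_t=\frac{\Pi_MF_t}{\sqrt{2\gamma}}\,1_{\{t<\tau\}},\qquad\mathcal Z=\exp\Big(\int_0^2\langle a_t,\rmd B_t\rangle-\frac12\int_0^2\|a_t\|_0^2\,\rmd t\Big).
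\end{align*}
As $\int_0^2\|a_t\|_0^2\,\rmd t\le\kappa/(2\gamma)$, the measure $\mathbb Q=\mathcal Z\,\PP$ is a probability measure and $\E\mathcal Z^{-1}\le e^{\kappa/(2\gamma)}$. Let $\Xi$ solve \eqref{eq:LD} on $E_M\times E_M$ with $G=0$, initial value $\Pi_M(X_0,V_0)$ and driving path $\Pi_MB-\int_0^\cdot a_t\,\rmd t$. On $\{\tau>2\}$ it equals $(\Pi_MX,\Pi_MV)$ on $[0,2]$. Under $\mathbb Q$ the driving path is a Brownian motion independent of $(X_0,V_0)\sim\mu$.

Let $\mathcal A$ be the set of paths on which $\|Y\|$ exceeds $h^{-\eta}$ times the right-hand side of the claim. Two applications of the Cauchy--Schwarz inequality, followed by (a), give
\begin{align*}
\PP(\Xi\in\mathcal A)\le e^{\kappa/(4\gamma)}\,\mathbb Q(\Xi\in\mathcal A)^{1/2}
\le Ce^{\kappa/(4\gamma)}\,\PP\big(\Pi_M(\Psi,\dot\Psi)\in\mathcal A\big)^{1/4}\le Ce^{\kappa/(4\gamma)-c\kappa^2}.
\end{align*}
Adding $\PP(\tau\le2)$ finishes the proof.
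\end{proof}

For the stability of the scheme we fix
\begin{align*}
b=\frac1{8m},\qquad\rho=1-2b,\qquad0<\beta\le b,\qquad\mathcal Y(x)=\sum_{j=1}^m\big\|(p^{(j)})_N[x]\big\|_{W^{-\beta,2/\beta}}.
\end{align*}

\begin{lemma}[Local Lipschitz bound]\label{lem:lip}
Let $x,z\in E_N$ with $\|z\|_\rho\le1$, and let $D=\nabla G(x+z)-\nabla G(x)$. Then
\begin{align*}
\|D\|_{-b}\le C\mathcal Y(x)\|z\|_\rho\qquad\text{and}\qquad\|D\|_{-1/4}\le C\mathcal Y(x)\|z\|_\beta.
\end{align*}
In particular $\|D\|_{r-1+b}\le C\mathcal Y(x)\|z\|_r$ for $r\in\{\beta,\rho\}$.
\end{lemma}

\begin{proof}
Wick ordering commutes with differentiation, so $D=\Pi_N\sum_{j=1}^mf_jz^j/j!$ with $f_j=(p^{(j)})_N[x]$. By the first bound in \eqref{eq:prod}, multiplication by $z$ maps $H^r$ to $H^{r-2b}$ with norm at most $C$, for $-\rho<r<1$. Therefore $\|z^j\|_{3/4}\le C\|z\|_\rho$ for $1\le j\le m$, and the second bound in \eqref{eq:prod} gives the first claim. For the second claim we start from $\|f_jz\|_{-\beta}\le C\mathcal Y(x)\|z\|_\beta$, multiply $j-1$ more times by $z$, and note that $\beta+2b(j-1)\le1/4$.
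\end{proof}

\subsection{Trapezoidal rule}

The error of the trapezoidal rule on $[0,t_n]$ is the signed measure
\begin{align*}
\fq_n(\rmd s)=1_{[0,t_n]}(s)\,\rmd s-\frac h2\sum_{l=0}^{n-1}(\delta_{t_l}+\delta_{t_{l+1}})(\rmd s).
\end{align*}
Given real numbers $\omega_k=\omega_{-k}$ and a time-dependent function $f$ on $\T^d$, we define $Q_nf$ by its Fourier coefficients
\begin{align*}
(Q_nf)_k=\int e^{(-\gamma/2+i\omega_k)(t_n-s)}f_k(s)\,\fq_n(\rmd s).
\end{align*}

\begin{lemma}[Trapezoidal rule for Wick powers of the free field]\label{lem:trapez}
Fix $r\in[0,1)$. Suppose that $|\omega_k-|k||\le\Lambda$ for all $k$, where $1\le\Lambda\le1/(2h)$. Then, for all $n$ and $M$,
\begin{align*}
\E\|Q_n\,p_M[\Psi]\|_{r-1}^2\le C\Lambda^2h^{2\alpha-2r}\log^m(1/h).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: the symbol of the quadrature error.} Let $y\in\mathbb R$ and $\zeta=-\gamma/2+iy$. Summing a geometric series gives
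\begin{align*}
\int e^{\zeta(t_n-s)}\,\fq_n(\rmd s)=(e^{\zeta t_n}-1)\,\chi(y),\qquad\chi(y)=\frac1\zeta-\frac h2\coth\frac{h\zeta}2.
\end{align*}
The function $\coth$ has period $i\pi$, and $|\coth u-1/u|\le C|u|$ when $|\operatorname{Re}u|\le\gamma$ and $|\operatorname{Im}u|\le\pi/2$. Define
\begin{align*}
g(y)=\sum_{l\in\mathbb Z\setminus\{0\}}\jb{y-2\pi l/h}^{-2}.
\end{align*}
Since $g\ge ch^2$ everywhere, it follows that
\begin{align}\label{eq:chi}
|\chi(y)|\le Ch^2\jb y\quad\text{for }|y|\le\pi/h,\qquad|\chi(y)|^2\le Cg(y)\quad\text{for all }y.
\end{align}
The function $g$ satisfies
\begin{align}\label{eq:g}
g(y+y')\le2\jb{y'}^2g(y),\qquad g*\jb\cdot^{-2}\le Cg,\qquad\int_1^2g(ay)\,\rmd a\le Ch\quad\text{for all }y.
\end{align}
The first two bounds hold term by term. For the third, if $|y|\le\pi/(2h)$ then $g(ay)\le Ch^2$. Otherwise we use that the integral of $g$ over any interval of length $2\pi/h$ is at most $\pi$. The mean of $g$ between $y$ and $2y$ is therefore at most $h/2+\pi/|y|\le Ch$.

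\emph{Step 2: spectral representation.} Each mode of $\Psi$ is a stationary damped oscillator, so
\begin{align*}
\E\big[\Psi_k(t)\overline{\Psi_k(0)}\big]=\jb k^{-2}\int e^{i\theta t}\varphi_k(\theta)\,\rmd\theta,\qquad
\varphi_k(\theta)=\frac{\gamma\jb k^2/\pi}{(\jb k^2-\theta^2)^2+\gamma^2\theta^2}.
\end{align*}
Here $\varphi_k$ is a probability density with second moment $\jb k^2$. Its denominator is at least $c\jb k^2\jb{|\theta|-\jb k}^2$, and at least $\theta^4/2$ if $|\theta|\ge2\jb k$. Hence
\begin{align}\label{eq:phi}
\varphi_k(\theta)\le C\jb{|\theta|-|k|}^{-2}\quad\text{for all }\theta,\qquad\varphi_k(\theta)\le C\jb k^2\theta^{-4}\quad\text{for }|\theta|\ge2\jb k.
\end{align}
By linearity we may replace $p$ by a monomial $u^j$ with $j\le m$. For $j=0$ the claim follows from the first bound in \eqref{eq:chi}. Let $j\ge1$. For $\xi=(\xi_1,\dots,\xi_j)\in(\mathbb R^d)^j$ put
\begin{align*}
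\xi_0=-\xi_1-\dots-\xi_j,\qquad w(\xi)=\jb{\xi_0}^{2r}\prod_{i=0}^j\jb{\xi_i}^{-2},\qquad R(\xi)=\max_{1\le i\le j}\jb{\xi_i}.
\end{align*}
The covariance of the $j$-th Wick power is $j!$ times the $j$-th power of the covariance of $\Pi_M\Psi$. Together with Step 1, and after dropping the constraints $|\xi_i|\le M$, this gives
\begin{align}\label{eq:spec}
\E\|Q_n\,p_M[\Psi]\|_{r-1}^2\le4\,j!\sum_{\xi\in(\mathbb Z^d)^j}w(\xi)\,I(\xi),\qquad I(\xi)=\E\big|\chi(\omega_{\xi_0}-\Theta)\big|^2,
\end{align}
where $\Theta$ is a sum of independent variables with densities $\varphi_{\xi_1},\dots,\varphi_{\xi_j}$.

The weights satisfy, for $L\ge1$,
\begin{align}\label{eq:weights}
\int_{L\le R(\xi)\le2L}w(\xi)\,\rmd\xi\le CL^{2r+d-4}\log^{j-1}(2L).
\end{align}
Indeed, $\xi_0,\dots,\xi_j$ have length at most $CL$ and add up to zero, so two of them satisfy $\jb{\xi_i}\ge cL$. We eliminate one of these two. Integration over the other gives a factor $CL^d$, and each of the remaining $j-1$ integrations gives at most $C\log(2L)$. Since $w$ and $R$ vary by bounded factors on unit cubes, \eqref{eq:weights} also holds for lattice sums.

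\emph{Step 3: resolved frequencies.} Let $R=R(\xi)\le1/(2jh)$ and $y=\omega_{\xi_0}-\Theta$. By \eqref{eq:chi}, the event $|y|\le\pi/h$ contributes at most $Ch^4\E\jb y^2\le Ch^4\Lambda^2R^2$ to $I(\xi)$. On the event $|y|>\pi/h$ we have $|\Theta|\ge|y|/2\ge2jR$, because $|\omega_{\xi_0}|\le1/h$. If $j$ numbers add up to $\theta$, one of them has modulus at least $|\theta|/j$. So by \eqref{eq:phi} the density of $\Theta$ is at most $CR^2\theta^{-4}$ for $|\theta|\ge2jR$, and this event contributes at most
\begin{align*}
CR^2\int_{|y|>\pi/h}g(y)\,y^{-4}\,\rmd y\le CR^2h^4.
\end{align*}
Thus $I(\xi)\le C\Lambda^2h^4R^2$. We sum \eqref{eq:weights} over dyadic $L\le1/h$ and use $d\le2$. This part of \eqref{eq:spec} is then at most $C\Lambda^2h^{4-2r}\log^j(1/h)$, which suffices because $\alpha\le2$.

\emph{Step 4: unresolved frequencies.} For $\epsilon\in\{-1,1\}^j$ let $\Phi_\epsilon(\xi)=|\xi_0|-\sum_{i=1}^j\epsilon_i|\xi_i|$. The second bound in \eqref{eq:chi}, the first in \eqref{eq:phi} and the first two in \eqref{eq:g} yield
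\begin{align*}
I(\xi)\le C\Lambda^2\sum_\epsilon g(\Phi_\epsilon(\xi)).
\end{align*}
The phase $\Phi_\epsilon$ is Lipschitz, so $g\circ\Phi_\epsilon$ also varies by a bounded factor on unit cubes, and the lattice sum is bounded by an integral. In that integral we substitute $a\xi$ for $\xi$, with $a\in[1,2]$. Since $\Phi_\epsilon(a\xi)=a\Phi_\epsilon(\xi)$, $w(a\xi)\le w(\xi)$ and $R(a\xi)\le2R(\xi)$, we find
\begin{align*}
\sum_{R(\xi)>1/(2jh)}w(\xi)\,g(\Phi_\epsilon(\xi))\le C\int_{R(\xi)\ge c/h}w(\xi)\,g(a\Phi_\epsilon(\xi))\,\rmd\xi.
\end{align*}
The left-hand side does not depend on $a$. We average over $a$ and apply the last bound in \eqref{eq:g}, then \eqref{eq:weights}. As $2r+d-4<0$, the result is at most
\begin{align*}
Ch\int_{R(\xi)\ge c/h}w(\xi)\,\rmd\xi\le Ch^{5-d-2r}\log^{j-1}(1/h).
\end{align*}
This proves the lemma, because $5-d=2\alpha$.
\end{proof}

For $\lambda\ge0$ let $S^\lambda(t)$ be the Fourier multiplier that solves $\ddot S+\gamma\dot S+(K+\lambda^2)S=0$ with $S(0)=0$ and $\dot S(0)=1$. Whenever the expression under the root is positive,
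\begin{align}\label{eq:S}
S^\lambda_k(t)=e^{-\gamma t/2}\,\frac{\sin(\omega_kt)}{\omega_k},\qquad\omega_k=\sqrt{\jb k^2+\lambda^2-\gamma^2/4}.
\end{align}
For $\lambda\ge\gamma$ we have $\max(\jb k,\lambda/2)\le\omega_k\le|k|+1+\lambda$, and therefore
\begin{align}\label{eq:smooth}
\|S^\lambda(t)f\|_r\le C\lambda^{-b}e^{-\gamma t/2}\|f\|_{r-1+b}.
\end{align}
The consistency error of the scheme along the exact solution is
\begin{align*}
\mathcal E^\lambda_t=\int_0^tS^\lambda(t-s)F_s\,\rmd s-\sum_{t_n<t}h_nS^\lambda(t-t_n)F_{t_n}.
\end{align*}

\begin{proposition}[Consistency]\label{prop:cons}
Fix $r\in[0,1)$. For $\gamma\le\lambda\le h^{-1/2}$ we have
\begin{align*}
\sup_{t\le h^{-4}}\|\mathcal E^\lambda_t\|_r\prec(1+\lambda)\,h^{\alpha-r}.
\end{align*}
\end{proposition}

\begin{proof}
It suffices to bound the supremum over one interval $[t_n,t_{n+1}]$, uniformly in $n\le h^{-5}$. On this interval
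\begin{align*}
\mathcal E^\lambda_t=\int S^\lambda(t-s)F_s\,\fq_n(\rmd s)+\int_{t_n}^tS^\lambda(t-s)F_s\,\rmd s-\frac h2S^\lambda(t-t_n)F_{t_n}.
\end{align*}
For $0\le s\le h$ and $0<\beta'\le1-r$ we have $|S^\lambda_k(s)|\le\min(h,\jb k^{-1})\le h^{1-r-\beta'}\jb k^{-r-\beta'}$. So the last two terms have $H^r$ norm at most
\begin{align*}
h^{1-r-\beta'}\Big(\int_{t_n}^{t_{n+1}}\|F_s\|_{-\beta'}\,\rmd s+h\|F_{t_n}\|_{-\beta'}\Big)\prec h^{2-r-\beta'},
\end{align*}
by (b) and \eqref{eq:stat}. As $\beta'$ is arbitrarily small, they are $\prec h^{2-r}$.

In the first term we write the sine in \eqref{eq:S} as a difference of exponentials. Since $F$ is real, its $H^r$ norm is at most $\|Q_nF\|_{r-1}$, with $\omega_k$ as in \eqref{eq:S}. Cut $[0,t_n]$ into blocks of $\lceil1/h\rceil$ steps, the last of which may be shorter. A block ending at time $t'$ enters $Q_nF$ with the damping factor $e^{-\gamma(t_n-t')/2}$, and these factors have a bounded sum. By stationarity it is therefore enough to bound $\|Q_nF\|_{r-1}$ for $t_n\le2$.

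Let $M=\min(N,\lceil h^{-4/(1-r)}\rceil)$. Then
\begin{align*}
\|Q_nF\|_{r-1}\le\int\|p_N[X_s]-p_M[X_s]\|_{r-1}\,|\fq_n|(\rmd s)+\|Q_n\,p_M[X]\|_{r-1}.
\end{align*}
The first term vanishes if $M=N$, and is otherwise $\prec M^{-(1-r)/2}\le h^2$ by (b) and \eqref{eq:stat}. The second is the norm of a polynomial of degree at most $m$ in the path of $\Pi_MX$. Lemma~\ref{lem:transfer} and Lemma~\ref{lem:trapez}, with $\Lambda=1+\lambda$, show that it is $\prec(1+\lambda)h^{\alpha-r}$.
\end{proof}

\subsection{Proofs of the convergence results}\label{sec:proof_conv}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We may assume $\eta\le b$, and we take $\beta=\eta$. Let $Z=\bX-X$, $\mathcal Y_n=\mathcal Y(X_{t_n})$ and $D_n=\nabla G(X_{t_n}+Z_{t_n})-\nabla G(X_{t_n})$. Subtracting \eqref{eq:LD} from \eqref{eq:PGP} gives
\begin{align}\label{eq:Z}
\ddot Z+\gamma\dot Z+KZ=F_t-\sum_{n\ge0}h_n(F_{t_n}+D_n)\,\delta_{t_n},
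\end{align}
with zero initial data. We add $\gamma^2Z$ to both sides and use the variation of constants formula,
\begin{align*}
Z_t=\mathcal E^\gamma_t-\sum_{t_n<t}h_nS^\gamma(t-t_n)D_n+\gamma^2\int_0^tS^\gamma(t-s)Z_s\,\rmd s.
\end{align*}
Let $t\le T$ and suppose that $\|Z_{t_n}\|_\rho\le1$ for all $t_n<t$. For $r\in\{\beta,\rho\}$, Lemma~\ref{lem:lip} and \eqref{eq:smooth} give
\begin{align*}
\|Z_t\|_r\le\|\mathcal E^\gamma_t\|_r+Ch\sum_{t_n<t}\mathcal Y_n\|Z_{t_n}\|_r+C\int_0^t\|Z_s\|_r\,\rmd s.
\end{align*}
The continuous and then the discrete Gr\"onwall inequality imply
\begin{align}\label{eq:gron}
\|Z_t\|_r\le Ce^{C\Sigma}\sup_{s\le T}\|\mathcal E^\gamma_s\|_r,\qquad\Sigma=h\sum_{t_n\le T}\mathcal Y_n.
\end{align}
By (b) and \eqref{eq:stat}, $\PP(\Sigma>u)\le C\exp(-cu^{2/m})$. Together with Proposition~\ref{prop:cons}, this shows that the right-hand side of \eqref{eq:gron} is at most $h^{\alpha-r-2\eta}$ for both values of $r$, outside an event of probability $C\exp(-(\log(1/h))^c)$. For $r=\rho$ this bound is smaller than $1$. By induction over the steps, the hypothesis on $\|Z_{t_n}\|_\rho$ then holds up to time $T$, and
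\begin{align}\label{eq:Zbound}
\sup_{t\le T}\|Z_t\|_\rho\le1,\qquad\sup_{t\le T}\|Z_t\|_\beta\le h^{\alpha-3\eta}.
\end{align}
As $\eta$ is arbitrary, this proves the theorem under $\PP_\mu$. It follows under $\PP_{\mu_0}$ by \eqref{eq:change}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:change} it suffices to work under $\PP_\mu$. We take $\lambda=0$ in \eqref{eq:S} and consider the resonant shell
\begin{align*}
\mathcal K=\{k\in\mathbb Z^2:\ |\omega_k-\pi/h|\le1\},
\end{align*}
with associated projection $\Pi_{\mathcal K}$. For small $h$ it contains between $c/h$ and $C/h$ points, all with $|k|\le4/h$ and $|\omega_k-|k||\le1$. Let $t_*\le\min(T,1)$ be a small constant to be chosen, $n=\lfloor t_*/h\rfloor$, $t=t_n$ and $M=\min(N,\lceil h^{-4}\rceil)$.

\emph{Step 1: reduction to a polynomial.} Equation \eqref{eq:Z} gives
\begin{align*}
\Pi_{\mathcal K}Z_t=Y+\Pi_{\mathcal K}\int S^0(t-s)\big(p_N[X_s]-p_M[X_s]\big)\,\fq_n(\rmd s)-\Pi_{\mathcal K}\sum_{l<n}h_lS^0(t-t_l)D_l,
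\end{align*}
where $Y=\Pi_{\mathcal K}\int S^0(t-s)\,p_M[X_s]\,\fq_n(\rmd s)$. The $L^2$ norm of the second term is $\prec h^2$, by (b) and \eqref{eq:stat}. On $\mathcal K$ we have $|S^0_k|\le Ch^{3/4}\jb k^{-1/4}$. By Lemma~\ref{lem:lip}, by \eqref{eq:Zbound} with $\eta=b$, and since $\Sigma\prec1$, the norm of the third term is at most $Ch^{3/4}\Sigma\,h^{3/2-3b}\le h^{7/4}$ with probability tending to one as $h\to0$. It remains to show that $\|Y\|_0\ge ch^{3/2}$ with probability at least $c$.

\emph{Step 2: testing against the initial velocity.} Put
\begin{align*}
v=\Pi_{\mathcal K}V_0,\qquad W_s=\int_{\T^2}(p')_M[X_s],\qquad J=\sum_{k\in\mathcal K}\int S^0_k(t-s)S^0_k(s)\,W_s\,\fq_n(\rmd s).
\end{align*}
We first evaluate $Y$, $v$ and $J$ on the free process $\Psi$. Then $v$ is a standard Gaussian vector and $\Psi_s-S^0(s)v$ is independent of $v$. The derivative of $Y$ with respect to $v$ is the linear map
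\begin{align*}
\partial Y:\ f\mapsto\Pi_{\mathcal K}\int S^0(t-s)\big((p')_M[\Psi_s]\cdot S^0(s)f\big)\,\fq_n(\rmd s),
\end{align*}
and its trace, computed in the Fourier basis, is $J$. Gaussian integration by parts gives
\begin{align*}
\E(\langle Y,v\rangle-J)^2=\E\|Y\|_0^2+\E\operatorname{tr}\big((\partial Y)^2\big)\le(m+1)\,\E\|Y\|_0^2\le Ch^3\log^m(1/h).
\end{align*}
The first inequality holds because $\E\|\partial Y\|_{\mathrm{HS}}^2\le m\E\|Y\|_0^2$ for polynomials of degree at most $m$. The second is Lemma~\ref{lem:trapez} with $r=0$ and $\Lambda=1$, where we set $\omega_k=|k|$ outside $\mathcal K$. Now $\langle Y,v\rangle-J$ is a polynomial of degree at most $m+1$ in the path. For the interacting process, Lemma~\ref{lem:transfer} therefore gives
\begin{align}\label{eq:test}
|\langle Y,v\rangle-J|\prec h^{3/2}.
\end{align}

\emph{Step 3: $J$ is of order $h$.} We have
\begin{align*}
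S^0_k(t-s)S^0_k(s)=\frac{e^{-\gamma t/2}}{2\omega_k^2}\,\psi_k(s),\qquad\psi_k(s)=\cos(\omega_k(t-2s))-\cos(\omega_kt).
\end{align*}
The measure $\fq_n$ annihilates constants. The Lebesgue integral of $\cos(\omega_k(t-2s))$ over $[0,t]$ is $\mathcal O(h)$. At a grid point $s$, however, this function equals $(-1)^n\cos((\omega_k-\pi/h)(t-2s))$, and the last cosine is at least $\cos1>1/2$. Hence $(-1)^{n+1}\int\psi_k\,\rmd\fq_n\ge t/3$ for all $k\in\mathcal K$ and small $h$. It follows that
\begin{align}\label{eq:J}
|J|\ge\Big(\sum_{k\in\mathcal K}\frac{e^{-\gamma t/2}}{2\omega_k^2}\Big)\Big(\frac t3|W_0|-2\int|W_s-W_0|\,|\fq_n|(\rmd s)\Big),
\end{align}
and the first factor is at least $ch$.

Under $\mu_0$, the component of $W_0$ in the Wiener chaos of order $m-1$ has $L^2$ norm bounded below. By (a), the Paley--Zygmund inequality and the second bound in \eqref{eq:change}, there is $c_1>0$ with $\PP(|W_0|\ge c_1)\ge c_1$. Next, replace $M$ by a fixed $M'\le M$ in the definition of $W$. This changes $W_s$ by at most $C(M')^{-1/2}$ in $L^1(\PP)$. By stationarity, the new process has a time derivative that is bounded in $L^1(\PP)$ by a constant $C_{M'}$. Thus
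\begin{align*}
\E|W_s-W_0|\le C(M')^{-1/2}+C_{M'}s.
\end{align*}
Since $|\fq_n|$ has mass $2t$, we can choose $M'$ large and then $t_*$ small so that, for small $h$, the second factor in \eqref{eq:J} is at least $c_1t/6$ with probability at least $c_1/2$.

Finally $\E\|v\|_0^2=|\mathcal K|\le C/h$. By Markov's inequality and \eqref{eq:test}, the bounds $|\langle Y,v\rangle|\ge ch$ and $\|v\|_0\le Ch^{-1/2}$ hold together with probability at least $c_1/4$. On this event $\|Y\|_0\ge ch^{3/2}$.
\end{proof}

\subsection{Proofs of the complexity results}\label{sec:proof_compl}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We may assume $\eta\le b$ and $T\le h^{-4}$, since the bound is trivial for larger $T$. Take $\beta=\eta$ and $\lambda=h^{-\eta}$. Let $\tilde\bX$ have the same initial data and noise as $X$, and let it solve \eqref{eq:PGP} with the additional force $-\lambda^2(\tilde\bX_t-X_t)$. The equation is linear between the kicks, so $\tilde\bX$ exists for all times. The difference $Z=\tilde\bX-X$ solves \eqref{eq:Z} with $K+\lambda^2$ in place of $K$. With $D_n$ and $\mathcal Y_n$ defined as before,
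\begin{align*}
Z_t=\mathcal E^\lambda_t-\sum_{t_n<t}h_nS^\lambda(t-t_n)D_n.
\end{align*}
Suppose that $\|Z_{t_n}\|_\rho\le1$ for all $t_n<t$. Since $\sum_{t_n<t}he^{-\gamma(t-t_n)/2}\le C$, Lemma~\ref{lem:lip} and \eqref{eq:smooth} give
\begin{align*}
\|Z_t\|_r\le\|\mathcal E^\lambda_t\|_r+C\lambda^{-b}\Big(\max_{t_n<t}\mathcal Y_n\Big)\max_{t_n<t}\|Z_{t_n}\|_r,\qquad r\in\{\beta,\rho\}.
\end{align*}
We have $\max_{t_n\le T}\mathcal Y_n\prec1$, whereas $\lambda^{-b}$ is a positive power of $h$. Using Proposition~\ref{prop:cons} as well, we see that outside an event of probability $C\exp(-h^{-c})$,
\begin{align*}
C\lambda^{-b}\max_{t_n\le T}\mathcal Y_n\le\frac12\qquad\text{and}\qquad\sup_{t\le T}\|\mathcal E^\lambda_t\|_r\le\frac12h^{\alpha-r-2\eta},\quad r\in\{\beta,\rho\}.
\end{align*}
By \eqref{eq:change} this is true for both initial laws. Induction over the steps now gives $\sup_{t\le T}\|Z_t\|_r\le h^{\alpha-r-2\eta}$ for both values of $r$, where the case $r=\rho$ maintains the hypothesis. In particular the stopping time $\tau=\inf\{t:\|Z_t\|_0\ge2h^{\alpha-3\eta}\}$ satisfies $\PP(\tau\le T)\le C\exp(-h^{-c})$.

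We now move the additional force into the noise. Let $\hat\bX$ be the solution of the unmodified scheme \eqref{eq:PGP} driven by
\begin{align*}
\hat B_t=B_t-\frac{\lambda^2}{\sqrt{2\gamma}}\int_0^{t\wedge\tau}Z_s\,\rmd s.
\end{align*}
Then $\hat\bX=\tilde\bX$ up to time $\tau$. The drift of $\hat B$ is adapted and bounded by $Ch^{\alpha-5\eta}$. By Girsanov's theorem and Pinsker's inequality, the laws of $\hat\bX$ and $\bX$ on $[0,T]$ differ by at most $C\sqrt Th^{\alpha-5\eta}$ in total variation. Gluing the pair $(X,\hat\bX)$ to a maximal coupling of $\hat\bX$ and $\bX$ yields
\begin{align*}
\PP\Big(\sup_{t\le T}\|\bX_t-X_t\|_0>2h^{\alpha-3\eta}\Big)\le C\exp(-h^{-c})+C\sqrt Th^{\alpha-5\eta}.
\end{align*}
Replacing $\eta$ by $\eta/5$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Let $\mathcal T_t$ be the semigroup of \eqref{eq:LD} and let $0\le f\le1$. On $\{G\le R\}$ we have $\rmd\mu_0/\rmd\mu\le Ce^R$. Proposition~\ref{prop:erg} in the appendix therefore gives
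\begin{align*}
\Big|\int\mathcal T_tf\,\rmd\mu_0-\int f\,\rmd\mu\Big|\le Ce^Re^{-ct}+\mu_0(G>R).
\end{align*}
We choose $R=ct/2$. It follows that under $\PP_{\mu_0}$ the law of $X_t$ is within $C\exp(-ct^{2/(m+1)})$ of $\mu^x$ in total variation, and hence in the distance $\mathcal D$. Theorem~\ref{thm:long} and the triangle inequality give the first claim. For the second, take $nh$ of order $\log^{(m+1)/2}(1/\varepsilon)$ and $h=c\,\varepsilon^{1/(\alpha-2\eta)}$, and recall that $\eta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
By \eqref{eq:PGP}, the process $u^N=\bX^N-\Pi_N\Psi$ satisfies
\begin{align*}
u^N_t=-\sum_{t_n<t}h_nS^0(t-t_n)\,\Pi_N\sum_{j=0}^m\frac1{j!}\,(p^{(j)})_N[\Psi_{t_n}]\,(u^N_{t_n})^j.
\end{align*}
The Wick polynomials converge in probability in $W^{-b,2/b}$, by (b). By \eqref{eq:prod}, the map $(f,u)\mapsto fu^j$ is continuous from $W^{-b,2/b}\times H^\rho$ to $H^{-b}$. Moreover $S^0(\cdot)$ maps $H^{-b}$ continuously to $C([0,T];H^\rho)$. By induction over the finitely many steps, $u^N$ converges in probability in $C([0,T];H^\rho)$. Theorem~\ref{thm:path} says that $u^N$ approximates $X^N-\Pi_N\Psi$ in probability as $h\to0$, uniformly in $N$. Hence $X^N-\Pi_N\Psi$ is a Cauchy sequence in probability in $C([0,T];L^2)$.

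In particular $\bX^N-X^N$ converges in that space, so Theorems~\ref{thm:path} and~\ref{thm:sharp} pass to the limit. The laws of $X^N$ and $\bX^N$ converge weakly on $C([0,T];H^{-1})$. By (b) and (c), $\mu^x$ converges weakly on $H^{-1}$ to the $P(\Phi)_d$ measure. The couplings in Theorems~\ref{thm:long} and~\ref{thm:complex} therefore have weak limit points. These satisfy the same bounds, since the $L^2$ norm is lower semicontinuous on $H^{-1}$.
\end{proof}

\section{Discussion}\label{sec:disc}

The restriction to $d\le2$ is not an artefact of the proof. Take $d=3$ and $P(u)=u^4/4$, with an arbitrary additional mass counterterm, and start from $\mu_0$. After one step, the component of $\int_{\T^3}\bX_h$ in the third Wiener chaos is a fixed non-zero multiple of $\int_{\T^3}p_N[X_0]$, whose variance grows like $\log N$. By (a) and the Paley--Zygmund inequality, the laws of $\int_{\T^3}\bX_h$ are not tight as $N\to\infty$. So in three dimensions this sampler has no continuum limit at a fixed step size.

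Our upper bounds lose a factor $h^{-\eta}$ against Theorem~\ref{thm:sharp}. They hold in probability and on finite time intervals, and we make no claim about moments or about an invariant measure of the chain. The optimality concerns the pathwise error of this scheme, not the cost of sampling by other means. We have not tracked how the constants depend on $P$ and $\gamma$, and the volume is fixed. Bounds that are local in space and uniform in the volume remain open. So does the case $\gamma=0$, in which Lemma~\ref{lem:transfer} is not available.

\appendix

\section{Relaxation of the continuous dynamics}

For the lattice $\Phi^4_2$ model and its continuum limit, exponential relaxation was proved in \cite{BDL26} from a logarithmic Sobolev inequality and tail bounds for the lowest eigenvalue of the Hessian. We need it for a spectral cutoff and a general polynomial, and we include a proof along the same lines. Steps 1 and 2 are perturbation arguments in the spirit of \cite{AS94}, and Step 4 is the method of \cite{DMS15}. We claim no novelty here.

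\begin{proposition}\label{prop:erg}
For all $f\in L^2(\mu)$ with mean zero and all $t\ge0$, $\|\mathcal T_tf\|_{L^2(\mu)}\le Ce^{-ct}\|f\|_{L^2(\mu)}$.
\end{proposition}

\begin{proof}
After adding a bounded constant to $G$ we have $\mu^x=e^{-G}\mu_0^x$. Let $\mathsf D=K^{-1/2}\nabla$, so that $|\mathsf Df|\le|\nabla f|$, and let $\mathcal N=\mathsf D^*\mathsf D$ be the number operator on $L^2(\mu_0^x)$. Norms without a subscript are those of $L^2(\mu)$.

\emph{Step 1: a defective logarithmic Sobolev inequality.} Let $f=f(x)$ with $\|f\|=1$, and put $g=fe^{-G/2}$. Then
\begin{align*}
\|\mathsf Df\|^2=\int\big|\mathsf Dg+\tfrac12g\,\mathsf DG\big|^2\rmd\mu_0^x\ge\int\big(|\mathsf Dg|^2+\tfrac12g^2\,\mathcal NG\big)\rmd\mu_0^x.
\end{align*}
Let $H=\int g^2\log g^2\,\rmd\mu_0^x$. Gross's inequality $H\le2\int|\mathsf Dg|^2\rmd\mu_0^x$ and the variational formula for the entropy give
\begin{align*}
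\int f^2\log f^2\,\rmd\mu^x=H+\int Gg^2\,\rmd\mu_0^x&\le4\|\mathsf Df\|^2+\int(G-2\mathcal NG)g^2\,\rmd\mu_0^x-H\\
&\le4\|\nabla f\|^2+\log\int e^{G-2\mathcal NG}\,\rmd\mu_0^x.
\end{align*}
The last term is bounded by (c), applied to $q(u)=2uP'(u)-P(u)$.

\emph{Step 2: a uniform Poincar\'e inequality for $\mu^x$.} Suppose there is none. Then there are cutoffs $N_i$ and smooth functions $f_i$ with mean zero, $\|f_i\|=1$ and $\|\nabla f_i\|\to0$. By Step 1 the variables $f_i^2$ are uniformly integrable. Let $x,x'$ be independent with law $\mu_0^x$, and let $x_\theta=x\cos\theta+x'\sin\theta$. For each $\theta$, the pair $(x_\theta,\dot x_\theta)$ has the same law as $(x,x')$. We have
\begin{align*}
|f_i(x)-f_i(x')|\le\exp\Big(\frac12\sup_{0\le\theta\le\pi/2}G(x_\theta)\Big)\int_0^{\pi/2}e^{-G(x_\theta)/2}\,|\langle\nabla f_i(x_\theta),\dot x_\theta\rangle|\,\rmd\theta.
\end{align*}
The integral has $L^2$ norm at most $\frac\pi2\|\mathsf Df_i\|$, which tends to zero. The supremum is at most $G(x)+\int_0^{\pi/2}|\langle\nabla G(x_\theta),\dot x_\theta\rangle|\,\rmd\theta$. This is bounded in $L^2$, since $\int|\mathsf DG|^2\rmd\mu_0^x\le(m+1)\int G^2\rmd\mu_0^x\le C$. Hence $f_i(x)-f_i(x')\to0$ in probability. The densities $e^{-G}$ are bounded in $L^2(\mu_0^x)$, so the same holds when $x,x'$ are independent with law $\mu^x$. Uniform integrability then forces the variance of $f_i$ to tend to zero, a contradiction.

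\emph{Step 3: a bound on second derivatives.} Let $\Gamma(x)\ge0$ be the negative part of the lowest eigenvalue of $\nabla^2U(x)$. For $z\in E_N$ and $M\le N$, \eqref{eq:prod} gives
\begin{align*}
\langle z,\nabla^2U(x)z\rangle&=\|z\|_1^2+\int_{\T^d}(p')_N[x]\,z^2\\
&\ge\big(1-C\|(p')_N[x]-(p')_M[x]\|_{-1/2}\big)\|z\|_1^2+\int_{\T^d}(p')_M[x]\,z^2.
\end{align*}
The polynomial $p'$ has even degree and positive leading coefficient, so $(p')_M[x]\ge-C\log^m(2M)$ pointwise. By (a) and (b),
\begin{align*}
\mu_0\big(\Gamma>C\log^m(2M)\big)\le C\exp(-cM^c)\qquad\text{for all }M\ge1,
\end{align*}
the left-hand side being zero for $M\ge N$. Thus $\int e^{16\Gamma}\rmd\mu_0\le C$, and therefore $\int e^{8\Gamma}\rmd\mu\le C$. For $\phi\in C_c^\infty(E_N)$, the entropy inequality and Step 1, applied to a multiple of $|\nabla\phi|$, yield
\begin{align*}
\int\Gamma|\nabla\phi|^2\,\rmd\mu^x\le\frac12\|\nabla^2\phi\|^2+C\|\nabla\phi\|^2.
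\end{align*}
Bochner's identity gives $\|\nabla^2\phi\|^2\le\|\nabla^*\nabla\phi\|^2+\int\Gamma|\nabla\phi|^2\rmd\mu^x$, where the adjoint is taken in $L^2(\mu^x)$. With Step 2 we conclude that
\begin{align}\label{eq:ell}
\|\nabla\phi\|+\|\nabla^2\phi\|\le C\|\nabla^*\nabla\phi\|.
\end{align}
This extends to the domain of $\nabla^*\nabla$, for which $C_c^\infty$ is a core.

\emph{Step 4: hypocoercivity.} For $f=f(x,v)$ with mean zero, let $\bar f(x)$ and $\jmath(x)$ be the averages of $f$ and $vf$ over the Gaussian velocity. Then $\|\jmath\|\le\|f-\bar f\|$. Put $\phi=(\nabla^*\nabla)^{-1}\bar f$ and $\mathcal C(f)=\langle\nabla\phi,\jmath\rangle$. By \eqref{eq:ell}, $|\mathcal C(f)|\le C\|\bar f\|\|f-\bar f\|$. Along the semigroup we have $\partial_t\bar f=-\nabla^*\jmath$, and integration by parts gives
\begin{align*}
\frac{\rmd}{\rmd t}\|f\|^2&=-2\gamma\|\nabla_vf\|^2\le-2\gamma\|f-\bar f\|^2,\\
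\frac{\rmd}{\rmd t}\mathcal C(f)&=\|\bar f\|^2-\langle\nabla(\nabla^*\nabla)^{-1}\nabla^*\jmath,\jmath\rangle-\langle(v\otimes v-I):\nabla^2\phi,\,f-\bar f\rangle-\gamma\,\mathcal C(f)\\
&\ge\frac12\|\bar f\|^2-C\|f-\bar f\|^2.
\end{align*}
In the last line we used \eqref{eq:ell} and that $\nabla(\nabla^*\nabla)^{-1}\nabla^*$ is an orthogonal projection. These inequalities are first obtained for $f\in\mathbb R+C_c^\infty$, with $\partial_tf$ read as the generator applied to $f$. They extend to the domain of the generator because these functions form a core \cite[Section 5.2]{HN05}. For a small constant $\delta>0$, the quantity $\|f\|^2-\delta\,\mathcal C(f)$ is comparable to $\|f\|^2$ and its derivative is at most $-c\|f\|^2$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\end{document}
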